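\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\newcommand{\err}{\mathrm{err}}

\title{\bf Inference of collective Gaussian hidden Markov models over long horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study state estimation for a population of linear Gaussian systems when only the mean and covariance of the outputs are recorded at each time. Singh and Chen described the estimate by fixed point equations and proposed the collective Gaussian forward-backward algorithm to solve them. We prove guarantees that do not depend on the length of the record. Suppose that the model is detectable and that the observed covariances are at most $\kappa$ times the noise covariance. Then the estimate forgets distant data exponentially, with memory $O(\kappa)$. For nondegenerate models and data, the algorithm attains accuracy $\epsilon$ at every time step after $\mathrm{poly}(\kappa)+O(\kappa\log(1/\epsilon))$ sweeps. Both exponential rates are of optimal order in $\kappa$. The error of the sliding window filter is exponentially small in the window size, uniformly in time.
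\end{abstract}

\section{Introduction}

The Kalman filter and smoother are the basic inference tools for Gaussian hidden Markov models (GHMMs) \cite{AM}. Two properties make them suitable for long records. Their cost is linear in the horizon $T$, and for detectable systems the influence of a measurement decays exponentially with its distance in time.

When a population is observed without labels, the data at each time is a distribution of outputs. Such problems are treated by collective graphical models \cite{SD} and Sinkhorn belief propagation \cite{SBP}, which has a sliding window version \cite{SW}. Kim et al.\ \cite{KTCM} derived a one-step collective Kalman filter. For inference over a whole horizon, Singh and Chen \cite[Theorem 1]{SC} showed that the messages are exponentials of quadratics whose parameters solve a coupled system of Riccati-type equations. Iterating these equations gives their collective Gaussian forward-backward (CGFB) algorithm. For convergence they refer to the finite state theory of \cite{SBP}. They give no rate, and they assess their sliding window filter by simulation.

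CGFB is an instance of iterative proportional fitting, or the multi-marginal Sinkhorn algorithm. Its qualitative theory is classical, including for Gaussian laws \cite{Cs,SK}. Carlier \cite{Ca} proved linear convergence for several marginals and bounded costs. For two marginals, sharp Gaussian rates are due to Akyildiz, Del Moral and Miguez \cite{ADM}, and rates for more general unbounded problems to Chiarini et al.\ \cite{CCGT}. Yao, Kim and Schiebinger \cite{YKS} prove stability of Schr\"odinger bridges with many marginals. There the state is observed directly, so the problem splits into two-marginal problems. Sensitivity of graph-structured Gaussian couplings is studied in \cite{NFP}, and exponential decay of local sensitivity in graph-structured optimization, under regularity hypotheses, in \cite{SAZ}. These results do not provide bounds uniform in $T$ for the present problem, where the cost is unbounded and the hidden state couples all $T$ constraints.

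In this paper, we strengthen the theorem of \cite{SC} by such bounds. We prove exponential forgetting, a convergence rate for CGFB in the maximum norm over time, and an error bound for the sliding window filter. The dynamics may be unstable, and no weak coupling is assumed. There are two main ideas. First, differences of messages are transformed by orthogonal projections and strict contractions in a suitable inner product. Second, the relative entropy obeys a local conservation law along each pass, with a flux that is only logarithmic in the state variance.

Section~\ref{sec:bg} recalls the model and the algorithm, and Section~\ref{sec:main} states the results. Section~\ref{sec:kal} relates them to the Kalman filter. Section~\ref{sec:ex} gives examples showing optimality, and Section~\ref{sec:con} concludes. Proofs are in the Appendix.

\section{Background}\label{sec:bg}

\subsection{Collective Gaussian Hidden Markov Models}

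Each individual follows the model
\[
X_{t+1}=AX_t+W_t,\qquad O_t=CX_t+V_t,\qquad X_t\in\mathbb R^d,
\]
with independent $X_1\sim\cN(\pi,\Pi)$, $W_t\sim\cN(0,Q)$ and $V_t\sim\cN(0,R)$, where $\Pi,Q,R\succ0$. After replacing $O_t$ by $R^{-1/2}O_t$ we take $R=I$. The aggregate observations are $y_t=\cN(\hat\mu_t,\hat P_t)$ for $1\le t\le T$. We put
\[
B_t=\hat P_t^{1/2},\qquad u=\max\{|\pi|,\ \sup_t|\hat\mu_t|\}.
\]

\subsection{Collective Gaussian Forward-Backward Algorithm}

The estimate of the state distribution is $n_t\propto\alpha_t\beta_t\gamma_t$, where $\alpha_1=\cN(\pi,\Pi)$, $\beta_T=1$, and
\begin{align}
\alpha_{t+1}(x')&\propto\int p(x'|x)\alpha_t(x)\gamma_t(x)\,dx,&
\beta_{t-1}(x')&\propto\int p(x|x')\beta_t(x)\gamma_t(x)\,dx,\label{eq:ab}\\
\xi_t(o)&\propto\int p(o|x)\alpha_t(x)\beta_t(x)\,dx,&
\gamma_t(x)&\propto\int p(o|x)\frac{y_t(o)}{\xi_t(o)}\,do.\label{eq:xg}
\end{align}
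Theorem 1 of \cite{SC} evaluates these integrals for messages of the form $\exp(-\frac12x^\top\Lambda x+x^\top\eta)$. Superscripts $(f)$, $(b)$, $(u)$ indicate the parameters of $\alpha$, $\beta$, $\gamma$.

It is convenient to eliminate $\xi_t$. Let $\Sigma_t=(C^\top C+\Lambda_t^{(f)}+\Lambda_t^{(b)})^{-1}$ and substitute $o=\hat\mu_t+B_tz$. Then $y_t/\xi_t\propto\exp(\frac12|o|^2-\frac12z^\top D_tz+g_t^\top z)$, and \eqref{eq:xg} becomes
\begin{align}
D_t&=I+B_tC\Sigma_tC^\top B_t,& g_t&=-B_tC\Sigma_t(C^\top\hat\mu_t+\eta_t^{(f)}+\eta_t^{(b)}),\label{eq:upd}\\
\Lambda_t^{(u)}&=C^\top(I-B_tD_t^{-1}B_t)C,& \eta_t^{(u)}&=C^\top(\hat\mu_t+B_tD_t^{-1}g_t).\label{eq:up}
\end{align}
These formulas also make sense for singular $\hat P_t$. For arbitrary parameters $(D_t,g_t)$, equations \eqref{eq:ab} and \eqref{eq:up} are belief propagation for
\begin{equation}\label{eq:q}
q(x,z)\propto p(x_1,\dots,x_T)\prod_{t=1}^T\exp\Big(-\tfrac12|\hat\mu_t-Cx_t|^2+z_t^\top B_tCx_t-\tfrac12z_t^\top D_tz_t+g_t^\top z_t\Big).
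\end{equation}
We call the parameters \emph{admissible} if \eqref{eq:q} is integrable, that is, if the message integrals converge and the $n_t$ can be normalized. The update \eqref{eq:upd} at time $t$ replaces the law of $z_t$ by $\cN(0,I)$ and preserves the conditional law of all other variables given $z_t$. In particular, it preserves admissibility.

A \emph{sweep} of CGFB consists of a forward pass, which applies \eqref{eq:upd} at $t=1,\dots,T$, and a backward pass, which applies it at $t=T,\dots,1$. Messages are propagated by \eqref{eq:ab} along the way, so a sweep takes $O(T)$ matrix operations. Repeating an update has no effect, so this is the update order of \cite[Algorithm 1]{SC}. The \emph{flat start} is $\gamma_t=\beta_t=1$. For $\hat P_t\succ0$ it is given by $D_t=\hat P_t$ and $g_t=-B_t\hat\mu_t$, and $q$ is then the prior law of the model. We write $\cN(\mu_t^{(k)},P_t^{(k)})$ for the estimate $n_t$ after $k$ sweeps. It is the law of $x_t$ just after the latest update at $t$.

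\section{Main Results}\label{sec:main}

Throughout, $\kappa\ge2$. The positive constants $c,c_0,c_1,\dots$, and those implicit in $O(\cdot)$ and $\lesssim$, depend only on $(A,C,Q,\Pi)$. They never depend on $T$, $\kappa$ or the data. An unmarked matrix norm is the operator norm.

\begin{ass}\label{a1}
The pair $(A,C)$ is detectable, and $0\preceq\hat P_t\preceq\kappa I$ for all $t$.
\end{ass}

The next assumption is used only to bound the transient after the flat start.

\begin{ass}\label{a2}
We have $\hat P_t\succeq\kappa^{-1}I$ for all $t$. Moreover, for some $m\ge0$ the equations
\begin{equation}\label{eq:nd}
Cx_s=0\quad(0\le s\le m),\qquad Q^{-1}(x_s-Ax_{s-1})=A^\top Q^{-1}(x_{s+1}-Ax_s)\quad(0<s<m)
\end{equation}
imply $x_0=\dots=x_m=0$.
\end{ass}

\begin{rem}
The condition on \eqref{eq:nd} holds with $m=0$ if $C$ is injective. It holds with $m=2d-1$ for almost every $(A,C,Q)$. Indeed, its failure is an algebraic condition, so one example suffices. Take $Q=I$, $A=\diag(\lambda_i)$ with distinct $\lambda_i\in(0,1)$, and a row of ones in $C$. The $i$th coordinate of $x_s$ is then a combination of $\lambda_i^{s}$ and $\lambda_i^{-s}$, and a Vandermonde determinant gives $x=0$.
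\end{rem}

\subsection{Collective GHMM Inference: Forgetting and Convergence}

\begin{thm}\label{thm:main}
\begin{enumerate}
\item[(i)] For all $\hat P_t\succeq0$ the message equations have exactly one admissible fixed point, and CGFB converges to it from every admissible start.
\end{enumerate}
Let $\cN(\mu_t,P_t)$ be the estimates at this fixed point, and let
$\err_k=\max_t\big(|\mu_t^{(k)}-\mu_t|+\|P_t^{(k)}-P_t\|\big)$.
Under Assumption~\ref{a1} the following hold.
\begin{enumerate}
\item[(ii)] If $\cN(\mu_t',P_t')$ are the estimates for other data $(\hat\mu_t',\hat P_t')$ with $\hat P'_t\preceq\kappa I$, then
\[
|\mu_t-\mu_t'|\lesssim\sum_se^{-c|s-t|}|\hat\mu_s-\hat\mu_s'|,\qquad
\|P_t-P_t'\|\lesssim\kappa^3\sum_se^{-c|s-t|/\kappa}\,\big\|\hat P_s^{1/2}-(\hat P_s')^{1/2}\big\|.
\]
\item[(iii)] From every admissible start, $\limsup_k\err_k^{1/k}\le e^{-c/\kappa}$.
\item[(iv)] If Assumption~\ref{a2} also holds, then from the flat start
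\[
\err_k\le(1+u)\,e^{-ck/\kappa}\qquad\text{for all }k\ge\kappa^{c_1}\text{ and all }T.
\]
\end{enumerate}
\end{thm}
\begin{proof}
See Appendices~\ref{app:12}, \ref{app:3} and \ref{app:4}.
\end{proof}

Part (i) follows the classical arguments of \cite{Cs,SK} and is included for completeness. The new content is in (ii)--(iv). Assumption~\ref{a2} can be avoided by increasing the observed covariances gradually.

\begin{cor}\label{cor:cont}
Under Assumption~\ref{a1} alone, all $(\mu_t,P_t)$ can be computed to accuracy $\epsilon\in(0,1)$ by one Kalman smoother and $\kappa^{O(1)}+O(\kappa\log(1/\epsilon))$ sweeps of CGFB, run on a sequence of multiples of the covariances $\hat P_t$.
\end{cor}
\begin{proof}
See Appendix~\ref{app:3}.
\end{proof}

\subsection{Accuracy of the Sliding Window Filter}

At time $t$, the sliding window filter of \cite{SW,SC} runs CGFB to convergence on the last $K$ observations. Its prior at time $t-K+1$ is the forward message computed in the preceding window. This message is inexact and is never corrected, so errors could accumulate. The next theorem shows that they do not. Let $\cN(\mu_t^{\rm SW},P_t^{\rm SW})$ be the output at time $t$, and let $\cN(\mu_{t|t},P_{t|t})$ be the exact estimate $n_t$ for the horizon $T=t$.

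\begin{thm}\label{thm:sw}
The sliding window filter is well defined for every $K\ge1$. Under Assumption~\ref{a1}, if $K\ge c_1\kappa\log\kappa$, then
\[
\sup_{t\ge1}\|P_t^{\rm SW}-P_{t|t}\|\le e^{-cK/\kappa},\qquad \sup_{t\ge1}|\mu_t^{\rm SW}-\mu_{t|t}|\le u\,e^{-cK/\kappa}.
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:sw}.
\end{proof}

\section{Connections to the Kalman Filter}\label{sec:kal}

Let $N$ be the posterior precision matrix of a single trajectory. It is block tridiagonal, with
\begin{equation}\label{eq:N}
x^\top Nx=x_1^\top\Pi^{-1}x_1+\sum_{t<T}|Q^{-1/2}(x_{t+1}-Ax_t)|^2+\sum_t|Cx_t|^2 .
\end{equation}
The Kalman smoother applied to the observations $\hat\mu_t$ has mean $\mu^{\rm KS}=N^{-1}(C^\top\hat\mu_s+\mathbf 1_{s=1}\Pi^{-1}\pi)_s$. By \eqref{eq:q}, every admissible $q$ satisfies
\begin{equation}\label{eq:cond}
x\mid z\ \sim\ \cN\big(\mu^{\rm KS}+N^{-1}(C^\top B_sz_s)_s,\ N^{-1}\big).
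\end{equation}
At the fixed point $z$ has mean zero. Hence $\mu_t=\mu_t^{\rm KS}$ for any observed covariances, and $P_t\succeq(N^{-1})_{tt}$. Equality holds for a single individual, where all $\hat P_t=0$.

Thus the bound on the means in Theorem~\ref{thm:main}(ii) is the usual stability of the Kalman smoother. The usual Riccati theory does not give the bound on the covariances, because $\Lambda_t^{(u)}$ can be indefinite and depends on both past and future messages. The second example below shows that the covariances can have a much longer memory than the means.

\section{Examples}\label{sec:ex}

All means in this section are zero.

\paragraph{The convergence rate is of optimal order.}
Take scalar $A=C=Q=\Pi=1$, $T=2$ and $\hat P_1=\hat P_2=\kappa>5$. Both assumptions hold. The precision of $(z_1,z_2)$ is $\diag(D_1,D_2)-\kappa N^{-1}$. Its off-diagonal entry is $-w$ with $w=\kappa/5$. Call its diagonal entries $r_1,r_2$. The updates are $r_1\leftarrow1+w^2/r_2$ and $r_2\leftarrow1+w^2/r_1$, and the flat start has $r_2=2w$. The map $r\mapsto1+w^2/r$ is injective, and its positive fixed point $r_*$ lies in $(w,w+1)$, so the iterates never equal $r_*$. Its derivative at $r_*$ has modulus $1-1/r_*$. Since $P_1^{(k)}=\Sigma_1+\kappa\Sigma_1^2$ and $D_1=1+\kappa\Sigma_1$, the output has nonzero derivative with respect to $r_1$. Therefore $\liminf_k\err_k^{1/k}\ge(1-5/\kappa)^2$.

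\paragraph{The memory is of optimal order.}
Take $A=C=Q=\Pi=I_2$ and $T=2t-1$ with $t\ge2$. For $r\in[\frac12,1)$ put $r_1=3r/(1+r)$ and $r_2=(1+r)/3$, so that $r_1r_2=r$ and $r_1+1/r_2=3$. Let $\varrho_s$ alternate between $\diag(r_1,r_2)$ and $\diag(r_2,r_1)$. Consider the Markov chain with $x_1\sim\cN(0,P_1)$, where $I\preceq P_1\preceq3I$, and $x_s|x_{s-1}\sim\cN(\varrho_sx_{s-1},\varrho_s)$. Its covariances satisfy $\|P_s\|\lesssim1/(1-r)$. Its precision is $N-\diag(U_s)$, where
\[
U_1=3I-P_1^{-1}-\varrho_2,\qquad U_s=3I-\varrho_s^{-1}-\varrho_{s+1}\quad(1<s<T),\qquad U_T=2I-\varrho_T^{-1}.
\]
These matrices lie between $0$ and $3I$.

Define the data by $\hat P_s=U_s+U_sP_sU_s$. Let $D_s=B_sU_s^{\dagger}B_s$ on the range of $U_s$, and $D_s=I$ on its kernel. Then $B_sD_s^{-1}B_s=U_s$, so the chain is the $x$-marginal of \eqref{eq:q}. Also $\Cov(z_s)=D_s^{-1}+D_s^{-1}B_sP_sB_sD_s^{-1}=I$. Hence this is the fixed point, and Assumption~\ref{a1} holds with $\kappa\lesssim1/(1-r)$.

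Now change $P_1$ from $2I$ to $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. The diagonal entries of all $P_s$ are unchanged. For $1<s<T$ the matrix $U_s$ is diagonal of rank one, so $\hat P_s$ is unchanged as well. The data therefore change only at distance $t-1$ from $t$, while the off-diagonal entry of $P_t$ changes by $r^{t-1}$. Since $1-r\lesssim1/\kappa$ and $t$ is arbitrary, the order $1/\kappa$ in Theorem~\ref{thm:main}(ii) cannot be improved.

\paragraph{The test system of \cite{SC} is nondegenerate.}
There $A=\left(\begin{smallmatrix}1&\Delta\\-\Delta&1-\Delta/2\end{smallmatrix}\right)$ with $\Delta=0.05$, $C\propto(0,1)$ and $Q\propto I$. The eigenvalues $\lambda,\bar\lambda$ of $A$ are nonreal and have modulus less than one. The recurrence in \eqref{eq:nd} has four modes, with distinct ratios $\lambda^{\pm1},\bar\lambda^{\pm1}$. No eigenvector of $A$ is annihilated by $C$. The mode with ratio $1/\lambda$ has direction $x=(\lambda^{-1}I-A)^{-1}(\Delta,1-\lambda)^\top$, and $Cx$ is a nonzero multiple of the nonreal number $\lambda+\lambda^{-1}-2-\Delta^2$. So the condition on \eqref{eq:nd} holds with $m=3$.

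\section{Conclusion}\label{sec:con}

Collective inference in a detectable GHMM with bounded data has exponential forgetting and a cost linear in the horizon. The memory, and the number of sweeps per digit of accuracy, are of order $\kappa$ in the worst case. A window of size $O(\kappa\log(\kappa/\epsilon))$ gives accuracy $\epsilon(1+u)$ at all times. We have not optimized the transient $\kappa^{c_1}$, and we do not know whether the flat start requires Assumption~\ref{a2}.

\appendix

\section{Preliminary Estimates}

Write $v_t=(x_t,z_t)$. The precision $\Omega$ of \eqref{eq:q} is block tridiagonal, with
\[
\Omega_{tt}=\begin{pmatrix}N_{tt}&-C^\top B_t\\-B_tC&D_t\end{pmatrix},\qquad
\Omega_{t+1,t}=\begin{pmatrix}-Q^{-1}A&0\\0&0\end{pmatrix}.
\]
For any Gaussian law with block tridiagonal precision $\Omega$, let $S_t=\Cov(v_t)$ and $Z_t=\Cov(z_t)$. Define
\[
F_1=0,\qquad F_{t+1}=\Omega_{t+1,t}(\Omega_{tt}-F_t)^{-1}\Omega_{t,t+1},\qquad M_t=-(\Omega_{tt}-F_t)^{-1}\Omega_{t,t+1},
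\]
and define $G_t$ like $F_t$ with time reversed. Gaussian elimination gives $S_t^{-1}=\Omega_{tt}-F_t-G_t$. The law of $v_t$ given $v_{t+1}$ has regression matrix $M_t$ and covariance $(\Omega_{tt}-F_t)^{-1}$, so
\begin{equation}\label{eq:reg}
M_tS_{t+1}M_t^\top=S_t-(\Omega_{tt}-F_t)^{-1}\preceq S_t .
\end{equation}
If $\Omega y=r$, the same elimination gives
\begin{equation}\label{eq:elim}
S_t^{-1}y_t=\bar a_t+\bar b_t+r_t,\qquad \bar a_1=0,\qquad\bar a_{t+1}=M_t^\top(\bar a_t+r_t),
\end{equation}
with the time-reversed recursion for $\bar b_t$.

For the laws \eqref{eq:q}, the quantities $F_t,G_t,\bar a_t,\bar b_t$ are supported on the $x$-coordinates, and $\Sigma_t=\Cov(x_t|z_t)$. Since $F_t,G_t\succeq0$ and $S_t^{-1}\succ0$, and since $N_{tt}$ is the precision of $x_t$ given all other variables,
\begin{equation}\label{eq:apriori}
\|F_t\|+\|G_t\|\lesssim1,\qquad \Cov(x_t\mid\text{any set of other variables})\succeq N_{tt}^{-1}\succeq cI .
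\end{equation}

\begin{lem}\label{lem:mix}
Under Assumption~\ref{a1}, $N\succeq cI$ and $\|(N^{-1})_{st}\|\lesssim e^{-c|s-t|}$. If an admissible law has $Z_s\preceq\nu I$ for all $s$, where $\nu\ge1$, then $\|S_t\|\lesssim\kappa\nu$. If $\nu\le2$, the maximal correlation of $v_t$ and $v_{t+1}$ is at most $\theta^2$, where $\theta=1-c_0/\kappa\in[\frac12,1)$.
\end{lem}
\begin{proof}
Choose $H$ such that $A-HC$ is stable. From $x_{t+1}=(A-HC)x_t+HCx_t+(x_{t+1}-Ax_t)$, Young's convolution inequality and \eqref{eq:N} give $\sum_t|x_t|^2\lesssim x^\top Nx$. Also $\|N\|\lesssim1$. The decay of $N^{-1}$ is then standard \cite{DMS}: expand it in powers of the block tridiagonal contraction $I-N/\|N\|$. The bound on $S_t$ follows from \eqref{eq:cond} and the triangle inequality in $L^2$.

For $\nu\le2$, \eqref{eq:apriori} gives $\Cov(x_{t+1}|v_t)\succeq(4c_0/\kappa)\Cov(x_{t+1})$ with a small $c_0$. Given $x_{t+1}$, the variable $z_{t+1}$ is independent of $v_t$. So the squared maximal correlation is at most $1-4c_0/\kappa\le\theta^4$.
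\end{proof}

We fix this $\theta$ and call a law \emph{mixing} if it satisfies the last conclusion for every $t$. Equivalently, $M_tS_{t+1}M_t^\top\preceq\theta^4S_t$ for every $t$. The property is invariant under time reversal. The next lemma uses exponential weights in the manner of \cite{CT}.

\begin{lem}\label{lem:pass}
For each $t$ let $a_t,b_t,f_t$ belong to a Euclidean space with an orthogonal projection $\cP_t$, where $\cP_tf_t=f_t$ and $a_1=0$. Fix a center $t_0$, and put
\[
w_t=\theta^{|t-t_0|},\qquad V(a)=\sum_tw_t\big(\|a_t\|^2-\theta^2\|\cP_t^\perp a_t\|^2\big),
\]
so that $V(a)\le\sum_tw_t\|a_t\|^2\lesssim\kappa V(a)$. Suppose that for $t<n$,
\begin{equation}\label{eq:hyp}
\|\cP_t(a_t+b_t+f_t)\|\le\varepsilon_t,\qquad\|a_{t+1}\|\le\theta^2\|a_t+f_t\|+\varepsilon_t .
\end{equation}
Then $a_{\le n}=(a_1,\dots,a_n,0,\dots,0)$ satisfies
\begin{equation}\label{eq:pass}
V(a_{\le n})\le\theta^2V(b)+O(\kappa)\sum_{t<n}w_t\varepsilon_t^2 .
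\end{equation}
If \eqref{eq:hyp} holds at all times, and also $b_T=0$ and $\|b_{t-1}\|\le\theta^2\|b_t+f_t\|+\varepsilon_t$, then
\begin{equation}\label{eq:static}
\|a_t\|^2+\|b_t\|^2+\|f_t\|^2\lesssim\kappa^3\sum_s\theta^{|s-t|}\varepsilon_s^2 .
\end{equation}
\end{lem}
\begin{proof}
We have $a_t+f_t=\cP_t^\perp a_t-\cP_tb_t+\cP_t(a_t+b_t+f_t)$, and the first two terms are orthogonal. The inequality $(x+y)^2\le x^2/\theta+y^2/(1-\theta)$ gives
\[
\|a_{t+1}\|^2\le\theta^3\big(\|\cP_t^\perp a_t\|^2+\|\cP_tb_t\|^2\big)+4\varepsilon_t^2/(1-\theta).
\]
Multiply by $w_{t+1}\le w_t/\theta$, sum over $t<n$, and use $\sum_tw_t\|\cP_tb_t\|^2\le V(b)$. This proves \eqref{eq:pass}. Adding its time reversal gives $V(a)+V(b)\lesssim\kappa^2\sum_sw_s\varepsilon_s^2$. For \eqref{eq:static}, take $t_0=t$ and use $\|f_t\|\le\|a_t\|+\|b_t\|+\varepsilon_t$.
\end{proof}

For $S,S'\succ0$ let
\[
J(S,S')=\|S^{-1/2}(S'-S)S'^{-1/2}\|_F^2 .
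\]
This is twice the sum of the two relative entropies between $\cN(0,S)$ and $\cN(0,S')$. It satisfies $\|S-S'\|^2\le\|S\|\|S'\|J(S,S')$.

\begin{lem}\label{lem:comp}
Let $\Omega,\Omega'\succ0$ be block tridiagonal with equal off-diagonal blocks, and let $\Omega'$ be mixing. Call the times in a given set \emph{active}.

(a) Suppose that $\Omega_{tt}-\Omega'_{tt}=f_t+e_t$, where $f_t$ is supported on the $zz$ block and vanishes at inactive times. Put
\[
\|X\|_t^2=\tr(X^\top S_tXS_t'),\qquad\varepsilon_t=\|e_t\|_t+\mathbf 1_{t\text{ active}}\,J(Z_t,Z_t')^{1/2}.
\]
Then $\|G_t-G_t'\|_t^2$, $J(S_t,S_t')$, and the value of $J$ for the two covariances of $(v_t,v_{t+1})$ are all $\lesssim\kappa^3\sum_s\theta^{|s-t|}\varepsilon_s^2$.

(b) Suppose that $\Omega'y=\bar f+\bar e$, where $\bar f_t$ is supported on the $z$-coordinates and vanishes at inactive times. If the $z$-part of $y_t$ vanishes at active times, then $y_t^\top S_t'^{-1}y_t\lesssim\kappa^3\sum_s\theta^{|s-t|}\bar e_s^\top S_s'\bar e_s$ for all $t$.
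\end{lem}
\begin{proof}
(a) Put $a_t=F_t'-F_t$ and $b_t=G_t'-G_t$. The formula for a difference of inverses gives
\begin{equation}\label{eq:sec}
S_t^{-1}-S_t'^{-1}=a_t+b_t+f_t+e_t,\qquad a_{t+1}=M_t^\top(a_t+f_t+e_t)M_t' .
\end{equation}
By \eqref{eq:reg} for $\Omega$ and mixing for $\Omega'$, we have $\|M_t^\top XM_t'\|_{t+1}\le\theta^2\|X\|_t$.

At active times let $\cP_t$ be the orthogonal projection, for $\|\cdot\|_t$, onto the matrices supported on the $zz$ block. At other times let $\cP_t=0$. The inner product of such a matrix $X$ with $S_t^{-1}-S_t'^{-1}$ is $\tr(X_{zz}^\top(Z_t'-Z_t))$, and $\|X\|_t=\|Z_t^{1/2}X_{zz}Z_t'^{1/2}\|_F$. Hence, at active times,
\[
\|\cP_t(S_t^{-1}-S_t'^{-1})\|_t^2=J(Z_t,Z_t').
\]
Thus \eqref{eq:hyp} and its time reversal hold, and \eqref{eq:static} applies. Now $J(S_t,S_t')=\|S_t^{-1}-S_t'^{-1}\|_t^2$. The two precisions of $(v_t,v_{t+1})$ differ by $\diag(a_t+f_t+e_t,\ b_{t+1}+f_{t+1}+e_{t+1})$, so the corresponding $J^{1/2}$ is at most the sum of the norms of these two blocks.

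(b) Apply \eqref{eq:static} to \eqref{eq:elim} for $\Omega'$, with the inner product $r^\top S_t'r'$ on vectors. At active times, $S_t'^{-1}y_t$ is orthogonal to all vectors supported on the $z$-coordinates. So \eqref{eq:hyp} and its reversal hold with $\varepsilon_t^2=\bar e_t^\top S_t'\bar e_t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(i) and (ii)}\label{app:12}

Admissible parameters form a fixed point exactly when $z_t\sim\cN(0,I)$ for all $t$. Consider
\[
\Phi(D)=\sum_t\tr D_t-\log\det\Omega
\]
on the open convex set where $\Omega\succ0$. This set is nonempty because $N\succ0$. The function $\Phi$ is strictly convex and tends to infinity at the boundary. Its sublevel sets are bounded, because $\det\Omega\le\det N\prod_t\det D_t$. So it has exactly one critical point, and its gradient is $(I-Z_t)_t$. Given $D$, the mean of $z$ is an affine function of $g$ with invertible linear part $\Cov(z)$. This proves existence and uniqueness. We mark the fixed point law $q^*$ and its parameters with a star.

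By the chain rule, an update at $t$ lowers $\KL(q^*\|q)$ by $\KL(\cN(0,I)\|q_{z_t})$. The iterates therefore stay in a compact set of nondegenerate Gaussian laws, and these decrements tend to zero. The changes of $(D_t,g_t)$ then tend to zero too. Hence every limit point has $z_t\sim\cN(0,I)$ for all $t$ and equals $q^*$. This proves (i).

In (ii), the bound on the means follows from $\mu=\mu^{\rm KS}$ and Lemma~\ref{lem:mix}. For the covariances, apply Lemma~\ref{lem:comp}(a) to the two fixed points with all times active. Both are mixing, with $Z_t=Z_t'=I$ and $\|S_t\|,\|S_t'\|\lesssim\kappa$. The matrix $e_t$ consists of the $xz$ block $-C^\top(B_t-B_t')$ and its transpose, so $\|e_t\|_t^2\lesssim\kappa\|B_t-B_t'\|^2$. Therefore
\[
\|P_t-P_t'\|^2\lesssim\kappa^2J(S_t,S_t')\lesssim\kappa^6\sum_s\theta^{|s-t|}\|B_s-B_s'\|^2 ,
\]
which implies (ii). \qed

\section{Proof of Theorem~\ref{thm:main}(iii) and Corollary~\ref{cor:cont}}\label{app:3}

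Let $y$ be the difference between the means of $q$ and $q^*$. Since $z$ is centered under $q^*$, we have $\Omega y=\bar f$ with $\bar f_t=(0,g_t-g_t^*)$. In this appendix and the next, $\bar a_t$ and $\bar b_t$ refer to \eqref{eq:elim} for this system.

\begin{lem}\label{lem:loc}
Under Assumption~\ref{a1} there is $c_2>0$ with the following property. Suppose that at the start of a sweep $\max_t\|G_t-G_t^*\|\le c_2\kappa^{-4}$ and $\max_t|\bar b_t|\le u_0$. Then $k\ge1$ sweeps later, $\max_t\|G_t-G_t^*\|$ and the errors of all output covariances are at most $\kappa^{O(1)}\theta^k$. The errors of all output means are at most $\kappa^{O(1)}\theta^ku_0$.
\end{lem}
\begin{proof}
At time $t$ use the norms $\|X\|_*=\|S_t^{*1/2}XS_t^{*1/2}\|_F$ and $\|r\|_*=|S_t^{*1/2}r|$, and the orthogonal projections $\cP_t$ onto matrices or vectors supported on the $z$-coordinates. Since $Z_t^*=I$, we have $\|\cP_tX\|_*=\|(S_t^*XS_t^*)_{zz}\|_F$ and $\|\cP_tr\|_*=|(S_t^*r)_z|$.

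Consider a forward pass. Evaluate $a_t=F_t^*-F_t$, $b_t=G_t^*-G_t$ and $f_t=\Omega_{tt}-\Omega_{tt}^*$ just after the update at $t$. Then $b_t$ still has its value from the start of the pass, and $a_t$ already has its final value. Suppose that $\delta_t=\|a_t\|_*+\|b_t\|_*$ is less than a small constant.

Let $Z^\circ$ be the $zz$ block of $(S_t^{*-1}+a_t+b_t)^{-1}$. The update makes the $zz$ block of $f_t$ equal to $I-(Z^\circ)^{-1}$, so $\|f_t\|_*\lesssim\delta_t$. Put $Y=a_t+b_t+f_t$. Expanding $S_t=(S_t^{*-1}+Y)^{-1}$ to first order and using $Z_t=Z_t^*$ gives $\|\cP_tY\|_*\lesssim\delta_t^2$. Next,
\[
M_t=\big(I+(\Omega_{tt}^*-F_t^*)^{-1}(a_t+f_t)\big)^{-1}M_t^*,\qquad(\Omega_{tt}^*-F_t^*)^{-1}\preceq S_t^* .
\]
Since $q^*$ is mixing, $\|S_t^{*-1/2}M_tS_{t+1}^{*1/2}\|\le\theta^2+O(\delta_t)$. By \eqref{eq:sec}, condition \eqref{eq:hyp} holds with $\varepsilon_t\lesssim\delta_t(\|a_t\|_*+\|b_t\|_*)$.

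For the means, the update makes the $z$-part of $S_t(\bar a_t+\bar b_t+\bar f_t)$ vanish. Hence $\|\bar f_t\|_*\lesssim\|\bar a_t\|_*+\|\bar b_t\|_*$. Replacing $S_t$ by $S_t^*$ causes a relative error $O(\delta_t)$. So the barred quantities satisfy \eqref{eq:hyp} with $\varepsilon_t\lesssim\delta_t(\|\bar a_t\|_*+\|\bar b_t\|_*)$.

If $\delta_t^2\le c_3\kappa^{-3}$ for all $t<n$, then \eqref{eq:pass} gives
\[
V(a_{\le n})\le\theta^2V(b)+O(c_3/\kappa)\big(V(a_{\le n})+V(b)\big).
\]
For small $c_3$ this implies $V(a_{\le n})\le\theta V(b)$ for every center. By hypothesis $V(b)\lesssim c_2^2\kappa^{-5}$ for every center. Taking the center $n$, we obtain $\delta_n^2\lesssim c_2^2\kappa^{-4}$, which is at most $c_3\kappa^{-3}$ for small $c_2$. By induction on $n$ the bound on $\delta_t$ holds throughout the pass. Therefore $V(a)\le\theta V(b)$, and likewise $V(\bar a)\le\theta V(\bar b)$, for every center.

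The backward pass is symmetric, and the smallness of $V$ is preserved. So each sweep multiplies $V(b)$ and $V(\bar b)$ by at most $\theta^2$. The conclusions follow from $S_t^{-1}=S_t^{*-1}+Y$, \eqref{eq:elim}, \eqref{eq:apriori} and $\|S_t^*\|\lesssim\kappa$.
\end{proof}

By (i), the hypothesis of Lemma~\ref{lem:loc} eventually holds from any admissible start. This proves (iii).

For Corollary~\ref{cor:cont}, the means are given by the Kalman smoother. For the covariances, run stages $i=1,\dots,n$, with $B_t$ replaced by $(i/n)B_t$. Let $G_t^{*,i}$ be the fixed point values for $0\le i\le n$. As in the proof of (ii), Lemma~\ref{lem:comp}(a) and \eqref{eq:apriori} give $\|G_t^{*,i}-G_t^{*,i-1}\|\le\kappa^{O(1)}/n$.

Start the first stage at $D_t=I$. The precision of $x$ is then within $O(\kappa/n^2)$ of $N\succeq cI$. So for large $n$ the start is admissible and $\|G_t-G_t^{*,0}\|\lesssim\kappa/n^2$. Between stages $i$ and $i+1$, multiply each $D_t$ by $(1+1/i)^2$. This preserves $\Lambda_t^{(u)}$, and hence $G_t$ and admissibility.

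Take $n=\kappa^{O(1)}$ large enough. Then the first stage starts within the radius of Lemma~\ref{lem:loc}, and each later stage does so if the preceding stage ended within half of that radius. This takes $O(\kappa\log\kappa)$ sweeps per stage. The last stage reaches accuracy $\epsilon$ in $O(\kappa\log(\kappa/\epsilon))$ sweeps. \qed

\section{Proof of Theorem~\ref{thm:main}(iv)}\label{app:4}

We show that Lemma~\ref{lem:loc} applies after $n=\kappa^{O(1)}$ passes. For now $n\ge\kappa$ is any even integer, and no constant depends on it. In Steps 1--4, the index $k\le n$ counts passes. The updates of $D_t$ do not involve the means, so in these steps we take all laws to be centered.

\paragraph{Step 1: Variance at the current time.}
We claim that, for some $\Gamma=n^{O(1)}$, we have $S_t\preceq\Gamma I$ just after each update at $t$, and also just before it if $k\ge2$.

An update replaces $D_t$ by $D_t+I-Z_t^{-1}\preceq D_t+I$. So $D_t\preceq2nI$ and $\|\Omega_{tt}\|\lesssim n$ throughout. An update also preserves the conditional law given $z_t$, and $Z_t^{-1}\preceq D_t$. Hence it increases the covariance matrix of $q$ by a factor of at most $2n$ in the semidefinite order. At the flat start $\|S_t\|\lesssim\kappa$ for $t\le m$, so the claim holds for the first $m$ updates of the first pass.

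After any other update at $t$, there is an interval $\cI\ni t$ of $\min(m+1,T)$ times, each of which was updated during the last $2m+2$ updates. Thus $\|Z_s\|\le n^{O(1)}$ for $s\in\cI$. If $T\le m$, Lemma~\ref{lem:mix} gives the bound. Otherwise, note that $\Omega v$ has covariance $\Omega$, so each of its blocks has $L^2$ norm $O(\sqrt n)$. Its $z_s$ block is $D_sz_s-B_sCx_s$. Since $\|B_s^{-1}\|\le\sqrt\kappa$, we get $\|Cx_s\|_{L^2}\le n^{O(1)}$ on $\cI$. For $s$ interior to $\cI$, its $x_s$ block is
\[
Q^{-1}(x_s-Ax_{s-1})-A^\top Q^{-1}(x_{s+1}-Ax_s)+C^\top(Cx_s-B_sz_s).
\]
So $(x_s)_{s\in\cI}$ satisfies \eqref{eq:nd} with residuals of $L^2$ norm $n^{O(1)}$. By Assumption~\ref{a2} this linear system has a left inverse, and therefore $\|S_t\|\le n^{O(1)}$.

Now consider the moment before the update at $t$ in a forward pass $k\ge2$. If $t=1$, the update changes nothing. If $t>1$, the law of $v_t$ given $v_{t-1}$ depends only on $D_t,\dots,D_T$, which have not changed since the preceding update at $t$. Its covariance $(\Omega_{tt}-G_t)^{-1}$ is therefore at most $n^{O(1)}$, and so is its regression matrix $-(\Omega_{tt}-G_t)^{-1}\Omega_{t,t-1}$. Time $t-1$ has just been updated, so $\|S_t\|\le n^{O(1)}$. Backward passes are symmetric.

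\paragraph{Step 2: A local entropy balance.}
Arrange the times and edges in a row of $2T-1$ \emph{cells}: cell $2t-1$ is the time $t$, and cell $2t$ is the edge $(t,t+1)$. Each pass visits the cells in order. A visit to a time performs the update, and a visit to an edge does nothing.

For a group of variables $U$, let $\KL(U)$ be the relative entropy of its law under $q^*$ with respect to its law under the current $q$. Let $\KL(U|U')=\KL(U,U')-\KL(U')\ge0$. For the visit to cell $j$ in pass $k$, define the following quantities.
\begin{center}
\begin{tabular}{l|ccc}
cell $j$ & stored entropy $\sigma_{k,j}$ & flux $\phi_{k,j}$ & dissipation $h_{k,j}$\\\hline
time $t$ & $\KL(z_t|x_t)$ & $\KL(x_t)$ & $\KL(z_t)$\\
edge $(t,t+1)$, forward pass & $\KL(x_t|x_{t+1})$ & $\KL(x_{t+1})$ & $0$\\
edge $(t,t+1)$, backward pass & $\KL(x_{t+1}|x_t)$ & $\KL(x_t)$ & $0$
\end{tabular}
\end{center}
Here $\sigma$ and $\phi$ are evaluated after the visit, and $h$ before it. Let $\phi^{\rm in}_{k,j}$ be the flux of the immediately preceding visit. For $k\ge2$,
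\begin{equation}\label{eq:bal}
\phi^{\rm in}_{k,j}+\sigma_{k-1,j}=\phi_{k,j}+\sigma_{k,j}+h_{k,j}.
\end{equation}
At a time $t$, both sides equal the value of $\KL(v_t)$ before the update. Indeed, the law of $z_t$ given $x_t$ depends only on $D_t$, and the update preserves the law of $x_t$ given $z_t$. At an edge, both sides equal $\KL(x_t,x_{t+1})$. For example, in a forward pass the law of $x_{t+1}$ given $x_t$ depends only on $D_{t+1},\dots,D_T$, which have not changed since the last visit to that edge.

\paragraph{Step 3: Small dissipation implies small entropy.}
Let $L=\lceil c_4\kappa\log n\rceil$ with a large constant $c_4$, and put $\tilde h_{k,j}=\sum_{|i-j|\le2L+1}h_{k,i}$. We claim that if $k\ge2$ and $\tilde h_{k,j}\le1/L$, then
\begin{equation}\label{eq:obs}
\sigma_{k,j}+\phi_{k,j}\le L^{O(1)}\tilde h_{k,j}+n^{-2}.
\end{equation}
Let $q$ be the law after the visit, let $t$ be the time updated last, and let $\cI$ be the set of times within distance $L$ of $t$. The formula for Gaussian relative entropy shows that
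\begin{equation}\label{eq:eig}
\KL(\cN(0,S')\|\cN(0,S))\le h\le1\quad\Longrightarrow\quad e^{-O(\sqrt h)}S'\preceq S\preceq e^{O(\sqrt h)}S'.
\end{equation}
So an update with dissipation $h\le1$ changes the whole covariance matrix by a factor $e^{\pm O(\sqrt h)}$. By the Cauchy--Schwarz inequality, the sum of $\sqrt h$ over the updates in $\cI$ during pass $k$ is $O((L\tilde h_{k,j})^{1/2})=O(1)$. For $s\in\cI$, compare $q$ with the law just after the update at $s$ in this pass. We find that under $q$,
\[
J(Z_s,I)\lesssim L\tilde h_{k,j},\qquad\|S_s\|\lesssim\Gamma\qquad(s\in\cI).
\]

Apply Lemma~\ref{lem:comp}(a) to the marginals of $q$ and $q^*$ on $\cI$, with all times active. The term $e_s$ vanishes except possibly at an end of $\cI$ at distance $L$ from $t$. There it equals $F_s^*-F_s$ or $G_s^*-G_s$, so $\|e_s\|_s^2\lesssim\kappa\Gamma$ by \eqref{eq:apriori}. Hence the value of $J$ for $v_t$, and for each adjacent pair containing $v_t$, is $\lesssim\kappa^4(L\tilde h_{k,j}+\Gamma\theta^L)$. This bounds $\sigma_{k,j}+\phi_{k,j}$, and \eqref{eq:obs} follows when $c_4$ is large.

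With no condition on $\tilde h_{k,j}$, the covariance appearing in $\phi_{k,j}$ lies between $cI$ and $\Gamma I$, by \eqref{eq:apriori} and Step 1. Its counterpart under $q^*$ lies between $cI$ and $O(\kappa)I$. So $\phi_{k,j}\lesssim\kappa+\log\Gamma\lesssim L$. Treating the case $\tilde h_{k,j}>1/L$ by this bound, we obtain
\begin{equation}\label{eq:flux}
\phi_{k,j}\le L^{O(1)}\tilde h_{k,j}+n^{-2}\qquad\text{for all }j\text{ and }2\le k\le n.
\end{equation}

\paragraph{Step 4: Decay of the weighted entropy.}
Fix a cell $j_0$ and let $\omega_j=e^{-\lambda|j-j_0|}$, where $0<\lambda\le1/L$. Let $j_k$ be the last cell of pass $k$, and put
\[
E_k=\sum_j\omega_j\sigma_{k,j}+\omega_{j_k}\phi_{k,j_k},\qquad H_k=\sum_j\omega_jh_{k,j}.
\]
Then $\sum_j\omega_j\lesssim1/\lambda$ and $\sum_j\omega_j\tilde h_{k,j}\lesssim LH_k$. Sum \eqref{eq:bal} against $\omega_j$. Pass $k$ begins at $j_{k-1}$, and $|\omega_{j\pm1}-\omega_j|\le2\lambda\omega_j$. So \eqref{eq:flux} gives
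\[
E_k-E_{k-1}+H_k\le2\lambda\sum_j\omega_j\phi_{k,j}\le\lambda L^{O(1)}H_k+O(n^{-2}).
\]
Choose $\lambda=L^{-c_5}$ with $c_5$ large enough that
\begin{equation}\label{eq:dec}
E_k\le E_{k-1}-\tfrac12H_k+O(n^{-2})\qquad(2\le k\le n).
\end{equation}

We next bound $E_1$. For the first pass, Step 1 applies with $n$ of order $\kappa$. So after the update at $t$ we have $\|S_t\|\le\kappa^{O(1)}$ and $I\preceq D_t\preceq(\kappa+1)I$. Also $I\preceq D_t^*\preceq O(\kappa^2)I$ by \eqref{eq:upd}. The conditional laws in $\sigma_{1,j}$ have covariances $D_t^{-1}$ or $\Cov(x_t|x_{t+1})$, and their regression matrices are these covariances multiplied by $B_tC$ or $A^\top Q^{-1}$. With \eqref{eq:apriori}, all these matrices and the inverse covariances have norm at most $\kappa^{O(1)}$, under both $q$ and $q^*$. Hence $\sigma_{1,j}$ and $\phi_{1,j_1}$ are at most $\kappa^{O(1)}$, and $E_1\le L^{O(1)}$.

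By \eqref{eq:dec}, $E_k\le L^{O(1)}$ for all $k\le n$. Since $j_0$ is arbitrary, $\sigma_{k,j}\le L^{O(1)}$ for all $j$. Therefore \eqref{eq:obs}, with a larger exponent, also holds when $\tilde h_{k,j}>1/L$. Summing it gives $E_k\le L^{O(1)}(H_k+n^{-2})$. Then \eqref{eq:dec} yields $(1+L^{-c_6})E_k\le E_{k-1}+O(n^{-2})$ for some $c_6$, so
\[
E_n\le L^{O(1)}\big(e^{-n/(4L^{c_6})}+n^{-2}\big).
\]
Recall that $L\lesssim\kappa\log n$. Taking $n=2\lceil\kappa^{c_7}\rceil$ with a large $c_7$, we get $E_n\le1/n$ for every $j_0$.

Pass $n$ is a backward pass, so at its end $\KL(x_{t+1}|x_t)\le1/n$ for all $t$. This conditional entropy is at least the relative entropy between the centered Gaussians with the two conditional covariances. The $xx$ block of $G_t$ is $A^\top Q^{-1}\Cov(x_{t+1}|x_t)Q^{-1}A$. By \eqref{eq:eig} and \eqref{eq:apriori}, $\|G_t-G_t^*\|\lesssim n^{-1/2}$. For large $c_7$ this is at most $c_2\kappa^{-4}$.

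\paragraph{Step 5: The means.}
It remains to bound $\bar b_t$ after $n$ passes. At the flat start $q$ is the prior, so \eqref{eq:elim} gives $\bar b_t=A^\top Q^{-1}(A\mu_t-\mu_{t+1})$ for $t<T$. By Lemma~\ref{lem:mix}, $|\bar b_t|\lesssim u$.

Consider a forward pass. Just after the update at $t$, put $r_t=\bar a_t+\bar b_t+\bar f_t$ and $\rho_t=|\Sigma_t^{1/2}(\bar a_t+\bar b_t)|$. The $z$-part of $S_tr_t$ vanishes, and $\Sigma_t$ is the Schur complement of $Z_t$ in $S_t$. Hence $|S_t^{1/2}r_t|=\rho_t$. By \eqref{eq:reg} and Step 1,
\[
M_tS_{t+1}M_t^\top\preceq S_t-\Omega_{tt}^{-1}\preceq(1-n^{-c_8})^2S_t
\]
for some $c_8$. We have $\bar a_{t+1}=M_t^\top(r_t-\bar b_t)$ and $\Sigma_{t+1}\preceq\Cov(x_{t+1})$, and the next update changes none of $\bar a_{t+1},\bar b_{t+1},\Sigma_{t+1}$. Consequently
\[
\rho_1\le\sqrt\Gamma\,|\bar b_1|,\qquad\rho_{t+1}\le(1-n^{-c_8})\rho_t+2\sqrt\Gamma\max_s|\bar b_s| .
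\]
Since $\Sigma_t\succeq cI$, we get $\max_t|\bar a_t|\le n^{O(1)}\max_t|\bar b_t|$. Backward passes are symmetric. So after $n$ passes $\max_t|\bar b_t|\le n^{O(n)}u$.

Lemma~\ref{lem:loc} now shows that after $k>n/2$ sweeps,
\[
\err_k\le\kappa^{O(1)}\theta^{k-n/2}\big(1+n^{O(n)}u\big).
\]
This is at most $(1+u)\theta^{k/2}$ once $k$ exceeds a constant multiple of $\kappa n\log n$, which is $\kappa^{O(1)}$. \qed

\section{Proof of Theorem~\ref{thm:sw}}\label{app:sw}

At time $t$ the filter determines a law $q^t$ of the form \eqref{eq:q} with horizon $t$. For $s\le t-K$, the parameters $(D_s,g_s)$ are frozen at their values in $q^{t-1}$. For $s>t-K$, they are chosen so that $z_s\sim\cN(0,I)$. For $t\le K$ this is the exact fixed point.

To see that $q^t$ exists, consider the principal submatrix of its precision on $x_1,\dots,x_t$ and the frozen $z_s$. Eliminating $x_t$ leaves a principal submatrix of the precision of $q^{t-1}$, plus the term
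\[
A^\top\big(Q^{-1}-Q^{-1}(Q^{-1}+C^\top C)^{-1}Q^{-1}\big)A\succeq0
\]
in the $x_{t-1}$ block. So the submatrix is positive definite, and large values of the free $D_s$ are admissible. The proof of Theorem~\ref{thm:main}(i), restricted to the free parameters, gives existence, uniqueness and convergence in the window.

Let $Z_s^t$ be the covariance of $z_s$ under $q^t$, and let $\bar x_s^t,\bar z_s^t$ be the means. Put $\delta_j=\kappa^{c_9}\theta^{j/2}$ and $\delta=\sum_{j\ge K}\delta_j$. We choose $c_9$ large, and then $c_1$ large enough that $\delta\le1$. We prove by induction on $t$ that
\begin{equation}\label{eq:ind}
\|Z_s^t-Z_s^{t-1}\|\le\delta_{t-s},\qquad|\bar z_s^t-\bar z_s^{t-1}|\le u\,\delta_{t-s}\qquad(s\le t-K).
\end{equation}
Each $z_s$ is standard Gaussian while $s$ is in the window. So \eqref{eq:ind} up to time $t$ implies
\begin{equation}\label{eq:sum}
\|Z_s^t-I\|\le\delta,\qquad|\bar z_s^t|\le u\,\delta\qquad(s\le t).
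\end{equation}

Let $t>K$ and assume \eqref{eq:sum} at time $t-1$. Then $q^{t-1}$ is mixing by Lemma~\ref{lem:mix}. Let $\nu=\max_s\|Z_s^t\|\ge1$. Apply Lemma~\ref{lem:comp}(a) to the marginal of $q^t$ on the times $s<t$ and to $q^{t-1}$, with active times $t-K<s<t$. At these times both covariances of $z_s$ equal $I$. The only nonzero term $e_s$ is $e_{t-1}=A^\top Q^{-1}A-G_{t-1}$, in the $xx$ block. By \eqref{eq:apriori} and Lemma~\ref{lem:mix}, $\|e_{t-1}\|_{t-1}^2\lesssim\kappa^2\nu$. Since $J$ does not increase under marginalization,
\[
\|Z_s^t-Z_s^{t-1}\|^2\lesssim\kappa^5\nu^2\theta^{t-s}.
\]
For large $c_9$ this gives $\|Z_s^t-Z_s^{t-1}\|\le\nu\delta_{t-s}/4$. Hence $\nu\le2+\nu/4$, so $\nu\le4$, and the first bound in \eqref{eq:ind} follows.

For the means, let $y$ be the difference between the means of $q^t$ and $q^{t-1}$ on the times $s<t$. Subtracting the linear equations for the two means shows that Lemma~\ref{lem:comp}(b) applies, with $\Omega'$ the precision of $q^{t-1}$. The only nonzero term $\bar e_s$ is $\bar e_{t-1}=A^\top Q^{-1}(\bar x_t^t-A\bar x_{t-1}^t)$. Let $\zeta=\max_s|\bar z_s^t|$. By \eqref{eq:cond} and Lemma~\ref{lem:mix}, $|\bar e_{t-1}|\lesssim u+\sqrt\kappa\,\zeta$. So $|\bar z_s^t-\bar z_s^{t-1}|\le(u+\zeta)\delta_{t-s}/4$ for large $c_9$. Hence $\zeta\le u+(u+\zeta)/4$, so $\zeta\le2u$. This completes the induction.

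Finally, compare $q^t$ with the exact fixed point for the horizon $t$. Apply Lemma~\ref{lem:comp}(a) with all times active and $e_s=0$. By \eqref{eq:sum}, $\|P_t^{\rm SW}-P_{t|t}\|\le\kappa^{O(1)}\delta$. By \eqref{eq:cond} and \eqref{eq:sum}, $|\mu_t^{\rm SW}-\mu_{t|t}|\lesssim\sqrt\kappa\,u\,\delta$. Since $\delta\le\kappa^{O(1)}\theta^{K/2}$, these errors are at most $\theta^{K/4}$ and $u\,\theta^{K/4}$ when $K\ge c_1\kappa\log\kappa$ and $c_1$ is large. \qed

\end{document}
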